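# THE EXACT LOSS IN THE QUASI-CONTINUITY CRITERION FOR CONVEX MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Joly and Laurent obtain multipliers for a perturbed convex problem from the quasi-continuity of a single section of the perturbation functional. We determine how much is lost by using one section.*

*In the first part we show that, for Banach spaces of variables and of perturbations, their hypothesis is necessary for stability precisely when one of the two spaces is finite dimensional. For n variables and an infinite dimensional Banach space U of perturbations, we then compare two radii. On the first ball, a bounded choice of the variable keeps the cost below a given level. On the second, which lies in a subspace of finite codimension, one fixed value of the variable does so. We give an exact formula for the worst ratio of these radii. If the codimension may not exceed a prescribed finite k(n) ≥ n, the worst ratio is n^{1−1/q+o(1)}, where q is the infimum of the cotypes of the dual of U.*

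*In the second part the formula is evaluated. The ratio is (n+1)^{1/p} for ℓ_p, 1 ≤ p < ∞. For C(Ω), with Ω infinite and compact, it is 1 if Ω is scattered and $2^n/\binom{n}{\lfloor n/2\rfloor}$ otherwise.*

## INTRODUCTION

This paper measures the distance between the stability of a convex minimization problem and the sufficient condition given by Joly and Laurent [9]. Let $\varphi(x,u)$ be the cost of the variable $x\in X$ under the perturbation $u\in U$, and let $h(u)=\inf_x\varphi(x,u)$. Theorem 1.7.7 of [9] gives $\partial h(0)\neq\emptyset$ under three hypotheses:

(a) some section $\varphi(x_0,\cdot)$ is quasi-continuous;

(b) $\{0\}$ and $\operatorname{dom}h$ are united;

(c) $h(0)$ is finite.

Hypothesis (a) fixes the variable, although $h$ allows it to follow the perturbation. In exchange, finitely many directions of perturbation may be discarded. We ask whether this exchange can always be made, and at what price.

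With $n$ variables it can be made, but the ball of admissible perturbations shrinks. For an infinite dimensional Banach space $U$ with dual $V$, we prove that the worst shrinking factor is exactly
$$\mu_n(U)=\sup\Big\{\sum_{i=0}^n d_\infty(A_i)\ \Big|\ \emptyset\ne A_i\subset V,\ A_0+\dots+A_n\subset B_V\Big\},$$
where $d_\infty$ is the Hausdorff measure of noncompactness and $B_V$ is the unit ball. A companion formula gives the best factor $\nu_n(U)$ obtainable when the number of discarded directions is bounded in terms of $n$. For $\ell_p$ and $C(\Omega)$ the answers are as follows, with $\sigma_n=2^n/\binom{n}{\lfloor n/2\rfloor}\sim\sqrt{\pi n/2}$.

| $U$ | $\mu_n(U)$ | $\nu_n(U)$ |
|---|---|---|
| $\ell_p$, $1\le p<\infty$ | $(n+1)^{1/p}$ | of order $n^{\max(1/p,1/2)}$ |
| $C(\Omega)$, $\Omega$ infinite and scattered | $1$ | $\sigma_n$ |
| $C(\Omega)$, $\Omega$ not scattered | $\sigma_n$ | $\sigma_n$ |

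Thus the freedom, in [9], to discard *any* finite number of directions can remove the whole loss, in cases where no prescribed number would do so.

Quasi-continuity was studied further by Moussaoui and Volle [12]. Rockafellar [15], Robinson [14] and Attouch and Brezis [1] use completeness to obtain conditions on $\operatorname{dom}h$ alone. The closest converses known to us are those of Ernst and Théra [6], [7]. They fix one set or one functional and require separation, or a sum rule, for every partner. They are qualitative and do not concern the sections of a given problem.

Our proof uses an affine selection of a convex multifunction. Wąsowicz [18] proved the existence of local affine selections in finite dimension and gave counterexamples in infinite dimension. Robust optimization has approximation bounds for affine policies in linear problems [2], [5], which involve the number of constraints or the description of the set of perturbations. We need a bound free of these quantities. We obtain it by sampling with the weights of Lewis [10], a technique borrowed from the embedding theory of subspaces of $L_1$ [3], [17].

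The first part contains the selection theorem, the qualitative converse and the general formulas. The second part computes the constants.

# SECTIONS AND STABILITY

## 1.1. Definitions and notations

All spaces are real. Throughout, $U$ is a Banach space with closed unit ball $B$, and $V$ is its dual. The pairing is written $(u,b)$. The variables lie in a Banach space $X$. Except in § 1.4, $X=\mathbb R^n$ with $n\geq1$.

Let $\varphi\in\Gamma_0(X\times U)$, the set of proper l.s.c. convex functionals, and consider
$$(P_u)\qquad h(u)=\inf_{x\in X}\varphi(x,u).$$
We use the terminology of [9].

- The problem $(P)=(P_0)$ is *stable* if $h$ is finite and continuous at $0$.
- A convex functional is *quasi-continuous at $u_0$* if its domain contains $u_0$ and spans a closed flat of finite codimension, and its restriction to this flat is continuous at $u_0$.
- It is *quasi-continuous* if this holds on the relative interior of its domain, which must be nonempty.
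- Two convex sets are *united* if every closed hyperplane separating them contains both.

For a nonempty bounded set $A\subset V$, the Kolmogorov widths are
$$d_k(A)=\inf_{\dim F\le k}\ \sup_{b\in A}\operatorname{dist}(b,F),\qquad d_\infty(A)=\inf_k d_k(A),$$
where $F$ is a linear subspace of $V$. If $F$ is finite dimensional and $L\subset U$ is its annihilator, then $\operatorname{dist}(b,F)=\|b|_L\|$.

The symbols $\varepsilon_i$ denote independent uniform signs. We say that $V$ has *cotype* $q\in[2,\infty]$ with constant $C_q$ if
$$\Big(\sum\|b_l\|^q\Big)^{1/q}\le C_q\,\mathbb E\Big\|\sum\varepsilon_lb_l\Big\|$$
for all finite families. Every space has cotype $\infty$ with constant $1$. We write $q_V$ for the infimum of the cotypes of $V$.

Besides standard finite dimensional convexity, we use the following results.

**(1.1.1)** (Fan, Glicksberg, Hoffman [8].) If finitely many real convex functions on a vector space are nowhere simultaneously negative, some convex combination of them is everywhere nonnegative.

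**(1.1.2)** (Lewis [10].) Let finitely many vectors $a_j$ span a space $E$ of dimension $d$. There is an inner product on $E$ such that $\sum_j(y\cdot\theta_j)a_j=y$ for all $y\in E$, where $\theta_j=a_j/|a_j|$, and $\theta_j=0$ if $a_j=0$. Taking traces gives $\sum|a_j|=d$.

**(1.1.3)** (Krein, Krasnoselskii, Milman; see [13], Chapter II.) The unit ball of a subspace of $V$ of dimension greater than $k$ has width $d_k$ equal to $1$.

**(1.1.4)** (Maurey, Pisier [11].) If $V$ is infinite dimensional, it contains $(1+\epsilon)$-isomorphic copies of $\ell_{q_V}^m$ for all $m$ and all $\epsilon>0$.

## 1.2. The radii of a problem

Fix a level $M\in\mathbb R$ and put $K=\{(x,u)\mid\varphi(x,u)\le M\}$.

**(1.2.1) Definition**

The *radius of stability* $\rho$ is the supremum of the $r>0$ for which there is a bounded map $x:rB\to\mathbb R^n$ with $(x(u),u)\in K$ for all $u\in rB$.

The *radius of the sections* $r_k$ is the supremum of the $r>0$ such that
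$$\{x_0\}\times(rB\cap L)\subset K$$
for some $x_0$ and some closed subspace $L$ of codimension at most $k$. For $r_\infty$, any finite codimension is allowed. An empty supremum is $0$.

These radii control the multipliers. If $v\in\partial h(0)$ and $\rho>0$, then $\|v\|\le(M-h(0))/\rho$. A section of radius $r$ gives $\|v|_L\|\le(M-h(0))/r$.

**(1.2.2) Definition**

We denote by $\mu_{n,k}(U)$ the least $\Lambda$ such that $\rho\le\Lambda r_k$ for all $\varphi\in\Gamma_0(\mathbb R^n\times U)$ and all $M$. It is $+\infty$ if there is no such $\Lambda$. We put
$$\mu_n(U)=\mu_{n,\infty}(U),\qquad \nu_n(U)=\inf_{k<\infty}\mu_{n,k}(U).$$

Clearly $\mu_n\le\nu_n$. By scaling $u$, to prove $\mu_{n,k}\le\Lambda$ it suffices to show that $\rho>1$ implies $r_k\ge1/\Lambda$.

**(1.2.3) Proposition**

*If $(P)$ is stable and $M>h(0)$, then $\rho>0$.*

*Proof:*

We have $h<M$ on some ball $rB$. The sets
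$$E_m=\{u\in rB\mid (x,u)\in K\text{ for some }|x|\le m\}$$
are closed, convex and increasing, and they cover $rB$. By Baire's theorem one of them has an interior point $u_0$. Taking $m$ so large that also $-u_0\in E_m$, we find that $0$ is interior to $E_m$. ∎

**(1.2.4) Remark**

If $Q=\{x\mid(x,0)\in K\}$ is nonempty and bounded, $\rho$ is simply the supremum of the $r$ such that $h\le M$ on $rB$.

Indeed, all nonempty level sets of all the functionals $\varphi(\cdot,u)$ then have a trivial recession cone, so the finite infima are attained. If $h\le M$ on $rB$, the argument above gives a bounded choice $x'(\cdot)$ on a ball $\delta B$. For $(x,u)\in K$ with $\|u\|\le r$, the point $(\delta x+r\,x'(-\delta u/r))/(\delta+r)$ belongs to $Q$. This bounds $x$.

## 1.3. Affine changes of the variable

Replacing $x$ by $x+Su$, with $S$ linear and continuous, changes the sections of $\varphi$ but not $h$. The interchange of two functionals in Remark 2.1.5 of [9] is an instance. We show that such a change always yields a large section. Put
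$$N_n=\lceil(2n+1)\log(4n+2)\rceil .$$

**(1.3.1) Theorem**

*Suppose that $V$ has cotype $q\in[2,\infty]$ with constant $C_q$, and put $\Lambda=6C_qN_n^{1-1/q}$. Let $K\subset\mathbb R^n\times U$ be closed and convex. Suppose that its projection on $\mathbb R^n$ is bounded and that its projection on $U$ contains $B$. Then there are $x_0\in\mathbb R^n$ and a continuous linear map $S:U\to\mathbb R^n$ such that*
$$(x_0+Su,u)\in K\quad\text{for all }\|u\|\le1/\Lambda .$$

*Proof:*

1° *Reduction to finitely many inequalities.* After a translation in $x$ we have $(0,0)\in K$. Call $(a,b,c)\in\mathbb R^n\times V\times(0,\infty)$ *valid* if $\langle a,x\rangle+(u,b)\le c$ on $K$. The valid inequalities define $K$.

Describe $S$ by the linear map $T:\mathbb R^n\to V$ with $(u,Ta)=-\langle a,Su\rangle$. We must solve
$$\langle a,x_0\rangle+\|b-Ta\|/\Lambda\le c\quad\text{for all valid }(a,b,c).$$
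Each inequality defines a weak\* closed set of pairs $(x_0,T)\in\mathbb R^n\times V^n$. For large $R$, the triples $(\pm e_i,0,R)$ are valid and confine $(x_0,T)$ to a weak\* compact set.

If there is no solution, some finite subsystem therefore has none. Apply (1.1.1) to it and absorb the weights into the triples. Since $x_0$ is free, we obtain finitely many valid triples with
$$\text{(1.3.2)}\qquad \sum a_j=0,\qquad\sum c_j=1,\qquad\sum\|b_j-Ta_j\|\ge\Lambda\quad\text{for all }T.$$
If all $a_j$ vanish, then $\|b_j\|\le c_j$, which contradicts (1.3.2).

Otherwise, give the span $E$ of the $a_j$ the inner product of (1.1.2). Let $d=\dim E$ and
$$m_j=c_j+2|a_j|,\qquad m=\sum m_j=2d+1,\qquad N=\lceil m\log 2m\rceil\le N_n.$$
Define $Ty=\sum_j(y\cdot\theta_j)b_j$ on $E$, and extend $T$ linearly. We shall show that this $T$ violates (1.3.2).

2° *Slack vectors.* Let $\mathcal S$ be the set of nonnegative vectors of the form $s_j=c_j-a_j\cdot y$, with $y\in E$. For such a vector, $\sum s_j=1$ and $\sum|a_j\cdot y|\le2$. Hence
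$$|y|^2=\sum(y\cdot\theta_j)(a_j\cdot y)\le2|y|.$$
It follows that $|y|\le2$ and $s_j\le m_j$.

We claim that
$$\text{(1.3.3)}\qquad\Big\|\sum f_jb_j\Big\|\le\max_{s\in\mathcal S}\sum|f_j|s_j\quad\text{whenever }\sum f_ja_j=0.$$
Given $u\in B$, choose $(x^\pm,\pm u)\in K$ and put
$$s_j^\pm=c_j-\langle a_j,x^\pm\rangle\mp(u,b_j)\ge0.$$
Then $s=(s^++s^-)/2$ belongs to $\mathcal S$, and
$$\sum f_j(u,b_j)=\tfrac12\sum f_j(s_j^--s_j^+)\le\sum|f_j|s_j.$$
This proves (1.3.3).

3° *Sampling.* Draw indices $i_1,\dots,i_N$, independent of one another and of the signs, the value $j$ having probability $m_j/m$. Put
$$Y=\sum_l\frac{a_{i_l}}{m_{i_l}},\qquad Y'=\sum_l\varepsilon_l\frac{a_{i_l}}{m_{i_l}},\qquad f_j=\sum_{l:\,i_l=j}\frac{\varepsilon_l}{m_j}-Y'\cdot\theta_j .$$
Then $\sum f_ja_j=0$ and $\sum f_jb_j=\sum_l\varepsilon_l(b_{i_l}-Ta_{i_l})/m_{i_l}$. The cotype inequality and Hölder's inequality give
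$$\text{(1.3.4)}\qquad\mathbb E\Big\|\sum f_jb_j\Big\|\ge C_q^{-1}N^{1/q-1}\,\frac Nm\sum_j\|b_j-Ta_j\|.$$

For an upper bound, let $Z(z)=\log\sum_jm_je^{|z\cdot\theta_j|}$. By Jensen's inequality, $\sum s_j|z\cdot\theta_j|\le Z(z)$ for every $s\in\mathcal S$, in particular for $s=c$. If $s\in\mathcal S$ corresponds to $y$, then $Y\cdot y=\sum_j(Y\cdot\theta_j)(c_j-s_j)$. Therefore
$$\sum|f_j|s_j\le\sum_l\frac{c_{i_l}}{m_{i_l}}-Y\cdot y+Z(Y')\le\sum_l\frac{c_{i_l}}{m_{i_l}}+2Z(Y)+Z(Y').$$
The right side does not depend on $s$, and its first term has mean $N/m$.

For $|\theta|\le1$, the variable $\xi=(a_{i_1}\cdot\theta)/m_{i_1}$ satisfies $|\xi|\le1/2$ and $\mathbb E\xi=0$. By (1.1.2), $\mathbb E\xi^2\le1/(2m)$. Thus
$$\mathbb Ee^{\pm\xi}\le1+\mathbb E\xi^2\le e^{1/(2m)},$$
and the same holds for $\varepsilon_1\xi$. By independence and Jensen's inequality, both $\mathbb EZ(Y)$ and $\mathbb EZ(Y')$ are at most
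$$\log2m+\frac N{2m}\le\frac{3N}{2m}.$$

By (1.3.3), the left side of (1.3.4) is at most $11N/(2m)$. Hence
$$\sum\|b_j-Ta_j\|\le\tfrac{11}2C_qN^{1-1/q}<\Lambda,$$
contradicting (1.3.2). ∎

**(1.3.5) Corollary**

*If $V$ has cotype $q$ with constant $C_q$, then $\mu_{n,n}(U)\le6C_qN_n^{1-1/q}$. In particular $\mu_{n,n}(U)\le6N_n$ for every $U$.*

*Proof:*

If $\rho>1$, apply (1.3.1) to $K\cap(D\times U)$, where $D$ is a large closed ball. Take $L=\ker S$. ∎

## 1.4. Necessity of the quasi-continuity of a section

**(1.4.1) Theorem**

*Let $X$ be finite dimensional and let $h(0)$ be finite. Then (a) and (b) hold together if and only if $h$ is quasi-continuous at $0$.*

*Proof:*

Propositions 1.7.4 and 1.7.6 of [9] show that (a) and (b) make $h$ quasi-continuous at $0$.

Conversely, let $U_0$ be the closed subspace of finite codimension spanned by $\operatorname{dom}h$. This domain is a neighborhood of $0$ in $U_0$, which gives (b).

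The problem restricted to $U_0$ is stable. By (1.2.3) and (1.3.5), some section $\psi=\varphi(x_0,\cdot)$ is bounded above on a set $rB\cap L$, with $L$ closed and of finite codimension in $U$. The span $L'$ of $\operatorname{dom}\psi$ contains $L$, so it is closed and of finite codimension.

Choose points of $\operatorname{dom}\psi$ forming a basis of $L'$ modulo $L$. The convex hull of these points and of $rB\cap L$ has nonempty interior in $L'$, and $\psi$ is bounded above on it. Hence $\psi$ is quasi-continuous. ∎

If $U$ is finite dimensional, every section with nonempty domain is quasi-continuous. In all remaining cases (a) is not necessary for stability, even after a change of variable.

**(1.4.2) Theorem**

*Let $X$ and $U$ be infinite dimensional Banach spaces. There is $\varphi\in\Gamma_0(X\times U)$ such that $(P)$ is stable and no functional $u\mapsto\varphi(x_0+Su,u)$, with $x_0\in X$ and $S$ linear and continuous, is quasi-continuous.*

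*Proof:*

By the Dvoretzky–Rogers theorem [4], there is an unconditionally convergent series $\sum b_i$ in $V$ with $\sum\|b_i\|=\infty$. Take a biorthogonal sequence $(e_i,\xi_i)$ in $X\times X^*$ with $\|e_i\|=1$. Define
$$\varphi(x,u)=\begin{cases}\sum_i\xi_i(x)&\text{if }\xi_i(x)\ge|(u,b_i)|\text{ for all }i,\\+\infty&\text{elsewhere.}\end{cases}$$
This functional is proper, convex and l.s.c. Taking $x=\sum|(u,b_i)|e_i$ shows that $h(u)=\sum|(u,b_i)|$, a continuous seminorm. So $(P)$ is stable.

Suppose that $\varphi(x_0+Su,u)$ is finite on $u_0+(rB\cap L)$, with $r>0$ and $L$ closed and of finite codimension. Put $x_1=x_0+Su_0$. Averaging the constraints at $u_0+u$ and $u_0-u$ gives $\xi_i(x_1)\ge|(u,b_i)|$ for $u\in rB\cap L$. Hence
$$r\sum\|b_i|_L\|\le\varphi(x_1,u_0)<\infty .$$
If $\pi$ is a continuous projection of $U$ onto $L$, it follows that $\sum\|\pi^*b_i\|<\infty$. The series $\sum(I-\pi)^*b_i$ converges unconditionally in a finite dimensional space, hence absolutely. Thus $\sum\|b_i\|<\infty$, a contradiction. ∎

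## 1.5. The exact loss

From now on $U$ is infinite dimensional. For $1\le k\le\infty$ put
$$\kappa_{n,k}(V)=\sup\Big\{\sum_{i=0}^nd_k(A_i)\ \Big|\ \emptyset\ne A_i\subset V,\ A_0+\dots+A_n\subset B_V\Big\}.$$
Each such $A_i$ lies in a translate of $B_V$, so $d_k(A_i)\le1$. Taking $A_0=B_V$ and the other sets equal to $\{0\}$, and using (1.1.3), we obtain
$$1\le\kappa_{n,k}(V)\le n+1.$$

**(1.5.1) Theorem**

*For every infinite dimensional Banach space $U$ and every $n\ge1$,*
$$\mu_n(U)=\kappa_{n,\infty}(V),\qquad\nu_n(U)=\inf_{1\le k<\infty}\kappa_{n,k}(V).$$

The theorem follows at once from the next two propositions.

**(1.5.2) Proposition**

*For $1\le k\le\infty$ we have $\mu_{n,k}(U)\ge\kappa_{n,k}(V)$. This lower bound is approached by finite, Lipschitz, sublinear functionals $\varphi$.*

*Proof:*

Let $A_0+\dots+A_n\subset B_V$ and $p_i(u)=\sup_{b\in A_i}(u,b)$. Identify $\mathbb R^n$ with $\{x\in\mathbb R^{n+1}\mid\sum x_i=0\}$, and put
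$$\varphi(x,u)=(n+1)\max_{0\le i\le n}\big(p_i(u)-x_i\big).$$
Then $h(u)=\sum p_i(u)\le\|u\|$. The infimum is attained at $x_i=p_i(u)-h(u)/(n+1)$, which is bounded on $B$. At the level $M=1$ we therefore have $\rho\ge1$.

Suppose that $\varphi(x,\cdot)\le1$ on $rB\cap L$, where $L$ is allowed in the definition of $r_k$. Then
$$r\,d_k(A_i)\le r\sup_{b\in A_i}\|b|_L\|\le x_i+\frac1{n+1}.$$
Summing over $i$ gives $r\sum d_k(A_i)\le1$. ∎

As these examples are positively homogeneous, raising the level $M$ does not reduce the ratio of the radii.

**(1.5.3) Proposition**

*We have $\mu_{n,\infty}(U)\le\kappa_{n,\infty}(V)$. For finite $k\ge1$ and $\eta>0$ there is an integer $k'$, depending only on $n,k,\eta$, such that*
$$\mu_{n,k'}(U)\le(1+\eta)\,\kappa_{n,k}(V).$$

*Proof:*

We treat all $1\le k\le\infty$ together and write $\kappa=\kappa_{n,k}(V)$. Suppose $\rho>1$. After intersecting $K$ with $D\times B$, where $D$ is a large closed ball, we may assume that $K$ is bounded and projects onto $B$.

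1° *Normalization.* Apply (1.3.1) with $q=\infty$, and replace $K$ by
$$\{(x,u)\mid(x_0+Su+x,u)\in K\}.$$
A section of the new set over a ball of $L$ gives a section of the old set over the ball of the same radius in $L\cap\ker S$. This costs at most $n$ in codimension. We now have $\{0\}\times\delta B\subset K$, where $\delta=1/(6N_n)$.

Let $Q=\{x\mid(x,0)\in K\}$ and let $E$ be its span. If $(x,u)\in K$, a convex combination with $(0,-\delta u)$ shows that $x\in(1+1/\delta)Q$. If $E=\{0\}$, then $K=\{0\}\times B$ and we are done.

Otherwise, John's ellipsoid theorem gives a Euclidean norm on $E$, with unit ball $B_E$, and a point $z$ such that
$$z+B_E\subset Q\subset z+nB_E.$$
Since $0\in Q$, we have $|z|\le n$ and $Q\subset2nB_E$. After translating by $-z$,
$$B_E\times\{0\}\subset K\subset RB_E\times B,\qquad R=2n(1+1/\delta)+n.$$
The number $R$ depends only on $n$.

2° *Grouping the inequalities.* Let
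$$K^\circ=\{(a,b)\in E\times V\mid a\cdot x+(u,b)\le1\text{ on }K\}.$$
Its projection on $E$ is contained in $B_E$. Fix $0<\epsilon<1/R$ and choose an $\epsilon$-net $a_1,\dots,a_J$ in this projection, with $J\le(1+2/\epsilon)^n$. Put
$$A_j=\{b\mid(a,b)\in K^\circ\text{ for some }a\text{ with }|a-a_j|\le\epsilon\}.$$
Each $A_j$ is nonempty and bounded. For $b\in A_j$ we have $a_j\cdot x+(u,b)\le1+\epsilon R$ on $K$.

Let $w_j\ge0$ and $\sum w_ja_j=0$. Since $K$ projects onto $B$,
$$\sum w_jA_j\subset(1+\epsilon R)\Big(\sum w_j\Big)B_V.$$
If at most $n+1$ of the $w_j$ are nonzero, the definition of $\kappa$ gives
$$\text{(1.5.4)}\qquad\sum w_jd_k(A_j)\le\kappa(1+\epsilon R)\sum w_j .$$
The cone $\{w\ge0\mid\sum w_ja_j=0\}$ is generated by its elements with at most $n+1$ nonzero coordinates. Hence (1.5.4) holds on the whole cone. By Farkas' lemma there is $\bar x\in E$ such that
$$a_j\cdot\bar x+d_k(A_j)/\kappa\le1+\epsilon R,\qquad j=1,\dots,J.$$

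3° *The section.* Choose subspaces $F_j\subset V$ of dimension at most $k$ (of finite dimension if $k=\infty$) with
$$\sup_{b\in A_j}\operatorname{dist}(b,F_j)\le d_k(A_j)+\epsilon.$$
Let $L$ be the annihilator of $\sum F_j$. For $u\in L$ with $\|u\|\le1/\kappa$, and for $(a,b)\in K^\circ$, we get
$$a\cdot\bar x+(u,b)\le t,\qquad\text{where }t=1+\epsilon R+\epsilon+\epsilon|\bar x|.$$
By the bipolar theorem, $(\bar x,u)\in tK$. In particular $|\bar x|\le tR$, so that
$$t\le\frac{1+\epsilon R+\epsilon}{1-\epsilon R}.$$

Thus $K$ contains $\{\bar x/t\}\times\big((\kappa t)^{-1}B\cap L\big)$. The bound on $t$ depends only on $n$ and $\epsilon$, and tends to $1$ as $\epsilon\to0$. The total codimension used is finite. When $k$ is finite it is at most $n+k(1+2/\epsilon)^n$. Both assertions follow. ∎

## 1.6. Sections of prescribed codimension

**(1.6.1) Theorem**

*Let $U$ be infinite dimensional, and let $V$ have cotype $q$ with constant $C_q$.*

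(i) *If $k<n$, then $\mu_{n,k}(U)=\infty$.*

(ii) *If $n\le k<\infty$, then*
$$(n+1)^{1-1/q_V}\le\mu_{n,k}(U)\le6C_qN_n^{1-1/q}.$$

(iii) *We have*
$$(n+1)^{1-1/q_V}\le\nu_n(U)\le2C_q(n+1)^{1-1/q}.$$

*Consequently, for every sequence of integers $k(n)\ge n$,*
$$\lim_{n\to\infty}\frac{\log\mu_{n,k(n)}(U)}{\log n}=1-\frac1{q_V}.$$

*Proof:*

(i) Take $M=0$, and take for $\varphi$ the indicator of the graph of a continuous linear surjection $S:U\to\mathbb R^n$. Then $\rho=\infty$. The sections are the indicators of translates of $\ker S$, so $r_k=0$.

(ii) The upper bound is (1.3.5). For the lower bound, use (1.1.4) to find in $V$ a $(1+\epsilon)$-isomorphic copy of $\ell_{q_V}^{(n+1)(k+1)}$. Split its coordinates into $n+1$ blocks, spanning subspaces $E_0,\dots,E_n$ of dimension $k+1$. Put
$$A_i=t(B_V\cap E_i),\qquad t=(1+\epsilon)^{-1}(n+1)^{-1/q_V}.$$
Then $\sum A_i\subset B_V$, and $d_k(A_i)=t$ by (1.1.3). Apply (1.5.2) and let $\epsilon\to0$.

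(iii) The lower bound follows from (i) and (ii). For the upper bound, let $\sum A_i\subset B_V$ and $b_i,b_i'\in A_i$. Every sum $\sum\varepsilon_i(b_i-b_i')$ is a difference of two elements of $\sum A_i$, so its norm is at most $2$. Cotype and Hölder's inequality give
$$\sum d_1(A_i)\le\sum\operatorname{diam}A_i\le2C_q(n+1)^{1-1/q}.$$
Now use (1.5.1).

The last assertion follows from (ii), on letting $q$ decrease to $q_V$. If $q_V=\infty$, take $q=\infty$. ∎

**(1.6.2) Remark**

The upper bound in (ii) contains a power of $\log n$ which is absent from (iii). We do not know whether it can be removed in general when $k=n$.

# APPLICATIONS

By (1.5.1), the constants $\mu_n(U)$ and $\nu_n(U)$ depend only on the norm of $V$. We compute them for the classical spaces.

## 2.1. Perturbations in $\ell_p$, $c_0$ and $L_p$

**(2.1.1) Proposition**

*If $\Gamma$ is infinite and $1\le q\le\infty$, then $\kappa_{n,\infty}(\ell_q(\Gamma))=(n+1)^{1-1/q}$.*

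*Proof:*

Split $\Gamma$ into $n+1$ infinite sets $\Gamma_i$. Let $A_i$ be the ball of radius $(n+1)^{-1/q}$ in $\ell_q(\Gamma_i)$. By (1.1.3), this gives the lower bound. For $q=\infty$ it agrees with the general upper bound $n+1$.

Let $q<\infty$, let $\sum A_i\subset B_V$, and put $\beta_i=\max(d_\infty(A_i)-\epsilon,0)$. For each finite set $G\subset\Gamma$ there is $b_i^G\in A_i$ whose restriction to $\Gamma\setminus G$ has norm at least $\beta_i$.

Take limits along an ultrafilter refining the order filter of the finite sets $G$. Then $b_i^G$ converges coordinatewise to some $b_i\in\ell_q(\Gamma)$. The differences $y_i^G=b_i^G-b_i$ tend to zero coordinatewise, and $\lim_G\|y_i^G\|\ge\beta_i$. For every $y\in\ell_q(\Gamma)$, approximation by a finitely supported vector gives
$$\lim_G\|y+y_i^G\|^q=\|y\|^q+\lim_G\|y_i^G\|^q.$$
Apply this $n+1$ times to the inequality $\|\sum b_i+\sum y_i^{G_i}\|^q\le1$. We obtain $\sum\beta_i^q\le1$. Hölder's inequality and $\epsilon\to0$ finish the proof. ∎

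**(2.1.2) Theorem**

*We have $\mu_n(c_0)=1$, and $\mu_n(\ell_p)=(n+1)^{1/p}$ for $1\le p<\infty$.*

*For $1\le p<\infty$, the three constants $\nu_n(\ell_p)$, $\mu_n(L_p[0,1])$ and $\nu_n(L_p[0,1])$ lie between $(n+1)^{\gamma}$ and $C(p)(n+1)^{\gamma}$, where $\gamma=\max(1/p,1/2)$.*

*Proof:*

The first assertions follow from (1.5.1) and (2.1.1).

Let $q$ be conjugate to $p$ and let $s=\max(q,2)$, so that $\gamma=1-1/s$. The spaces $\ell_q$ and $L_q$ have cotype $s$ and no smaller cotype. Thus (1.6.1)(iii) gives the bounds on $\nu_n$, and with them the upper bound on $\mu_n(L_p)$.

Finally, $L_q[0,1]$ contains $\ell_s$ isometrically. The sets used for the lower bound in (2.1.1) can be placed in this copy, and (1.1.3) still applies to them. Hence $\mu_n(L_p)\ge(n+1)^{1-1/s}$. ∎

## 2.2. Perturbations in $C(\Omega)$

Let $\Omega$ be an infinite compact Hausdorff space and let $U=C(\Omega)$. Then $V$ is the space of Radon measures on $\Omega$.

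Recall that $\Omega$ is *scattered* if each nonempty subset has a relatively isolated point. In that case $V=\ell_1(\Omega)$. Otherwise $\Omega$ carries a nonatomic Radon probability measure [16].

Put
$$\sigma_n=\frac{n+1}{\mathbb E|\varepsilon_0+\dots+\varepsilon_n|}=\frac{2^n}{\binom n{\lfloor n/2\rfloor}}.$$

**(2.2.1) Proposition**

*We have $\kappa_{n,1}(V)\le\sigma_n$.*

*Proof:*

1° *A scalar inequality.* Let $\xi_0,\dots,\xi_n$ be independent, finitely valued real random variables, with medians $t_i$. We claim that
$$\text{(2.2.2)}\qquad\sum\mathbb E|\xi_i-t_i|\le\sigma_n\,\mathbb E\Big|\sum\xi_i\Big|.$$
Pair the quantiles of $\xi_i$ of orders $(1-\tau_i)/2$ and $(1+\tau_i)/2$, where the $\tau_i$ are independent and uniform on $(0,1)$. This represents $\xi_i$ in law as $g_i+\varepsilon_i\lambda_i$. Here $g_i$ and $\lambda_i\ge0$ are functions of $\tau_i$, the signs are independent of all the $\tau_i$, and $\mathbb E\lambda_i=\mathbb E|\xi_i-t_i|$.

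Conditionally on the $\tau_i$,
$$\mathbb E_\varepsilon\Big|\sum g_i+\sum\varepsilon_i\lambda_i\Big|\ge\mathbb E_\varepsilon\Big|\sum\varepsilon_i\lambda_i\Big|\ge\frac{\sum\lambda_i}{n+1}\,\mathbb E_\varepsilon\Big|\sum\varepsilon_i\Big|.$$
The first inequality uses the symmetry of the signs. The second follows from convexity, by averaging over the permutations of the $\lambda_i$. Taking expectations proves (2.2.2).

2° *Random elements of the sets.* Let $\sum A_i\subset B_V$ and $\epsilon>0$. For every $f\in V$ we have $d_1(A_i)\le\sup_{b\in A_i}\|b-f\|$. Hence the weak\* compact sets
$$\{f\mid\|b-f\|\le d_1(A_i)-\epsilon\},\qquad b\in A_i,$$
have empty intersection, and so does a finite subfamily. By (1.1.1), there is a finitely valued random element $\mathbf b_i$ of $A_i$ such that
$$\mathbb E\|\mathbf b_i-f\|\ge d_1(A_i)-\epsilon\quad\text{for all }f\in V.$$

Take the $\mathbf b_i$ independent. Their finitely many values have densities with respect to one positive measure $\omega$. Let $f_i$ be the pointwise least median of the density of $\mathbf b_i$. It is measurable and integrable. Integrating (2.2.2) with respect to $\omega$ gives
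$$\sum\big(d_1(A_i)-\epsilon\big)\le\sum\mathbb E\|\mathbf b_i-f_i\omega\|\le\sigma_n\,\mathbb E\Big\|\sum\mathbf b_i\Big\|\le\sigma_n .$$
Let $\epsilon\to0$. ∎

**(2.2.3) Proposition**

*For every finite $k\ge1$ we have $\kappa_{n,k}(V)\ge\sigma_n$. If $\Omega$ is not scattered, this also holds for $k=\infty$.*

*Proof:*

Let $\omega$ be a Radon probability measure carrying independent uniform signs $e_1,\dots,e_m$, regarded as functions on $\Omega$. We first show that, for $0<\eta<1$,
$$\text{(2.2.4)}\qquad d_k(\{e_1\omega,\dots,e_m\omega\})\ge1-\eta-\big((1+4/\eta)^k/m\big)^{1/2}.$$

Let $\dim F\le k$, and let $f_l\in F$ be a nearest point to $e_l\omega$. Then $\|f_l\|\le2$. The ball of radius $2$ in $F$ is covered by at most $(1+4/\eta)^k$ balls of radius $\eta$. So there are $f\in F$ and a set $I$ of at least $m(1+4/\eta)^{-k}$ indices such that $\|f_l-f\|\le\eta$ for $l\in I$.

Let $g$ be the density of the part of $f$ absolutely continuous with respect to $\omega$, truncated to $[-1,1]$. Then
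$$\|e_l\omega-f\|\ge\int|e_l-g|\,d\omega=1-\int e_lg\,d\omega .$$
The mean of the right side over $l\in I$ is at least $1-|I|^{-1/2}$, because the $e_l$ are orthonormal. This proves (2.2.4).

Now take independent signs $e_{i,l}$, for $0\le i\le n$ and $1\le l\le m$. They exist for the uniform measure on $2^{(n+1)m}$ points of $\Omega$. Put
$$A_i=\Big\{\frac{\sigma_n}{n+1}\,e_{i,l}\,\omega\ \Big|\ 1\le l\le m\Big\}.$$
Every element of $\sum A_i$ has norm $1$. Letting $m\to\infty$ and then $\eta\to0$ in (2.2.4) gives $\kappa_{n,k}(V)\ge\sigma_n$.

If $\Omega$ is not scattered, one nonatomic measure carries infinitely many independent signs. We may then take $m=\infty$. The same sets satisfy $d_k(A_i)\ge\sigma_n/(n+1)$ for all $k$, hence also for $k=\infty$. ∎

**(2.2.5) Theorem**

*Let $\Omega$ be an infinite compact Hausdorff space and let $n\ge1$. Then*
$$\nu_n(C(\Omega))=\sigma_n,\qquad\mu_n(C(\Omega))=\begin{cases}1&\text{if }\Omega\text{ is scattered,}\\ \sigma_n&\text{otherwise.}\end{cases}$$

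*Proof:*

The constants $\kappa_{n,k}(V)$ do not increase with $k$. By (2.2.1) and (2.2.3), they equal $\sigma_n$ for all finite $k\ge1$, and also for $k=\infty$ when $\Omega$ is not scattered. When $\Omega$ is scattered, (2.1.1) gives $\kappa_{n,\infty}(V)=1$. Apply (1.5.1). ∎

**(2.2.6) Remarks**

(i) The theorem concerns all convex problems parametrized by $C(\Omega)$. For the vertical perturbations of § 2.2 of [9], $\varphi(x,u)$ is nonincreasing in $u$. The variable chosen for the constant perturbation $-r$ then serves on all of $rB$, and there is no loss.

(ii) For infinite scattered $\Omega$, every $n$-variable problem has sections of finite codimension with radii satisfying $r_\infty\ge\rho$. Yet for each fixed $k$ there are problems for which $\rho/r_k$ is at least as large as any prescribed number below $\sigma_n$, and $\sigma_n\ge2$. By (2.1.2), a gap $\mu_n<\nu_n$ also occurs for $\ell_p$ when $2<p<\infty$. In these spaces, replacing "finite codimension" in [9] by any bound depending only on the number of variables strictly worsens the guaranteed radius.
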